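# A Direct Sum Theorem for Subrecursive Neural Networks With Analytic Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single real number can store any finite amount of data, and three analog neurons are Turing complete when time is unrestricted. It is therefore unclear whether analog units are a resource that a sufficiently nonlinear recurrent neural network (NN) cannot economize on. We prove that, in online computation, they are. We consider NNs whose state update is a circuit of any size and depth, composed of real-analytic, ReLU and threshold gates with arbitrary real weights. This includes LSTM, GRU, higher-order and saturated-linear networks. We show that the shuffle of any $k$ languages with a simple Myhill–Nerode property, called linear recall, requires $k$ analog units. With constant time per symbol, a network with fewer units needs $2^{\Omega(N)}$ bits of precision on inputs of length $N$. With polynomial precision, it needs $(\log N)^{\Omega(1)}$ steps per symbol. The bound on the number of units is attained by a shuffle of cut languages in base $3/2$, which $k$ leaky integrators accept. Hence, at subexponential precision, the number of analog units defines a hierarchy that is proper at every level, for every choice of analytic gates.

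*Keywords:* recurrent neural network, analog state, cut language, real-time computation, direct sum, precision

## 1. Introduction

Recurrent NNs with the saturated-linear activation function are equivalent to finite automata for integer weights, and to Turing machines for rational weights (Siegelmann and Sontag, 1995). Šíma (2019) started to explore the range between these extremes by adding one analog unit to a binary-state network that reads its input online, that is, with constant time per symbol. He described the accepted languages by means of *cut languages* and asked, as a long-term aim, for a natural proper hierarchy of subrecursive NNs. Counting analog units separates zero units from one and one from two (Šíma, 2020, 2022). Without a time restriction the count soon ceases to matter, since three units are universal (Šíma, 2020).

For online computation, the underlying question is whether an analog unit is a resource in its own right, independently of the activation function. Several real numbers can be merged into one by interleaving their digits. Practical networks, such as LSTM (Hochreiter and Schmidhuber, 1997) and GRU (Cho et al., 2014), have multiplicative gates and sigmoids. Might a large enough nonlinear circuit maintain such a merged representation in real time?

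The usual lower bounds do not answer this question. Those for practical architectures restrict the precision or saturate the gates (Weiss et al., 2018; Hewitt et al., 2020; Merrill et al., 2020). Counting stored bits is of no use once the precision is linear in the input length, because one unit can then hold the entire input. Moore (1998) proved lower bounds for real-time recognizers with exact real states by using the VC dimension. The constants in such bounds depend on the size of the transition function, so they do not isolate the number of state variables.

In this paper, we prove a direct sum theorem (Theorem 1). We say that a language has *linear recall* if the last $n$ bits written into a word can be recovered by using continuations of length $O(n)$. Suppose that a network with $d$ analog units accepts the shuffle of more than $d$ such languages on inputs of length at most $N$, using $\tau$ steps per symbol and $p$ bits of precision. We show that

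$$\log(p+N+1)\;\ge\; N\cdot 2^{-O(\tau^{2d+1})}. \tag{1}$$

The network may have any number of binary units and any number of analytic, ReLU and threshold gates. Precision is measured only by the margins of threshold decisions, while all arithmetic is exact. For polynomial gates with subexponential degree growth, no assumption on precision is needed.

The bound on the number of units is tight. In particular, $k$ asynchronously updated moving averages with a sign readout cannot be reproduced by any such network with $k-1$ analog units, unless its margins are doubly exponentially small.

The closest earlier result is the theorem of Aanderaa (1974) that $k$ Turing machine tapes are stronger in real time than $k-1$. Paul et al. (1981) gave an information-theoretic proof, and Paul (1982) proved a superlinear time bound. We borrow two ideas from this work: the components of the input arrive at very different rates, and there is a time scale with little overlap between adjacent intervals. Those proofs then follow the movements of tape heads, which have no counterpart in a nonlinear network. We use instead a Helly-type property of semialgebraic partitions of $\mathbb R^d$. Its proof adapts an argument of Warren (1968).

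The paper is organized as follows. Section 2 defines the model. Section 3 introduces linear recall and states the main theorem. Section 4 represents networks by automata of low algebraic degree, and Section 5 provides two geometric lemmas. The main theorem is proven in Section 6. We derive the hierarchy in Section 7 and list open problems in Section 8. All logarithms are binary.

## 2. Neural Language Acceptors With Analytic Gates

A *network* $\mathcal N$ over an alphabet $\Sigma$ has finitely many *binary units*, one of which is the output, and $d\ge1$ *analog units*. It starts in a fixed initial state. One computational step is performed by a *cell*. This is a finite acyclic circuit whose inputs are the states of all units and $|\Sigma|$ input bits. Its gates are of three kinds:

- *smooth gates*, each computing a real-analytic function $\mathbb R^r\to\mathbb R$, for example an affine function with real weights, a product, the logistic function, or a component of softmax;
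- *ReLU gates*, computing $\max(0,\xi)$;
- *threshold gates*, which output $1$ for $\xi\ge0$ and $0$ for $\xi<0$.

The argument $\xi$ of a ReLU or threshold gate is called its *excitation*. The new state of each unit is the value of a designated gate, which must be a threshold gate if the unit is binary. We assume that the analog states stay in $\mathbb I=[0,1]$; any bounded range can be rescaled to $\mathbb I$. Thus $d$ counts only the real numbers that are passed from one step to the next.

With *time overhead* $\tau\ge1$, each input symbol is presented in one-hot encoding for one step, followed by $\tau-1$ steps in which all input bits are zero. A word of length $n$ is accepted if the output unit is $1$ after $\tau n$ steps.

**Definition 1.** The network *accepts $L$ up to length $N$ with overhead $\tau$* if it decides membership in $L$ correctly for all words of length at most $N$. It does so *with precision $p\ge0$* if, on these words, no threshold gate has an excitation in the open interval $(-2^{-p},0)$. It accepts $L$ *online* if one overhead works for all $N$.

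Excitations equal to zero are allowed, and the definition does not restrict ReLU or smooth gates.

The networks of Šíma (2019, 2020) are a special case in which all smooth gates are affine, since the saturated-linear function is a difference of two ReLUs. A GRU with $h$ hidden units has $d=h$. A standard LSTM has $d=2h$; its state is bounded because its forget gates have bounded arguments and hence stay away from $1$. In both architectures the only threshold gate is the output, so precision $p$ just requires a margin of $2^{-p}$ for negative outputs.

We will *unroll* several steps into one circuit, fixing the input symbols and the initial binary state. A *pattern* replaces each ReLU gate of this circuit by the identity or by zero, and each threshold gate by one of the constants $0,1$. Under a fixed pattern, every gate computes a real-analytic function of the initial analog state $y\in\mathbb R^d$. If all smooth gates are polynomials, so are these functions. We then denote by $\delta(n)$ their largest degree over all unrollings of at most $n$ steps and all patterns.

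**Example 1.** For words over the digits $\{-1,0,1\}$, let

$$x(\varepsilon)=0,\qquad x(wa)=\tfrac23\,\big(x(w)+a\big), \tag{2}$$

and define $L_{\rm cut}=\{w\mid x(w)\ge0\}$. This is the complement of the reversed cut language with threshold $0$ in base $3/2$, the base of the non-context-free example of Šíma (2019). The rescaled value $y=(x+2)/4\in\mathbb I$ starts at $\frac12$ and obeys

$$y\;\leftarrow\;\tfrac23\,y+\tfrac{a+1}{6}. \tag{3}$$

Hence one analog unit with the test $y\ge\frac12$ accepts $L_{\rm cut}$ with overhead $1$. After $n$ symbols, $y$ is an integer multiple of $1/(2\cdot3^n)$, so the precision is $O(N)$.

## 3. Cut Languages and Linear Recall

Given words $u_0,u_1$ and a bit string $\mathbf b=b_1\dots b_s$, we write $u_{\mathbf b}=u_{b_1}\cdots u_{b_s}$.

**Definition 2.** A language $L$ has *linear recall* if there are distinct words $u_0,u_1$ of equal length and an integer $c\ge1$ such that

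1. $u_{\mathbf b}\in L$ for every $\mathbf b\in\{0,1\}^*$;
2. whenever $\mathbf b,\mathbf b'$ have equal length and differ in one of their last $n$ positions, there is a word $v$ with $|v|\le cn$ such that exactly one of $u_{\mathbf b}v$ and $u_{\mathbf b'}v$ belongs to $L$.

**Example 1 (continued).** We show that $L_{\rm cut}$ has linear recall with $u_0=00$, $u_1=10$ and $c=5$. Reading $u_b$ maps $x$ to $\frac49(x+b)$. Therefore $x(u_{\mathbf b})\in[0,\frac45]$, which gives condition 1.

Let $\mathbf b,\mathbf b'$ differ in one of their last $n$ positions. Just after the last differing position, their values are at least $\frac49\cdot\frac15$ apart. The final values, say $x<x'$, thus satisfy $x'-x\ge\frac15(\frac49)^n>2^{-4n}$. Choose $z\in2^{-4n}\mathbb Z$ with $x<z\le x'$.

For a number $i/2^r$ with $r\ge1$, there is a digit $a$ such that $3$ divides $i+a2^r$. Under (2), this digit maps the number into $2^{-(r-1)}\mathbb Z$. Moreover, (2) preserves the interval $(-2,2)$. So $4n$ suitable digits take $z$ into $\{-1,0,1\}$, and one more digit takes it to $0$. The resulting word $v$ acts as a strictly increasing map. It therefore takes $x$ to a negative number and $x'$ to a nonnegative one, which gives condition 2.

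**Example 2.** Let $L_{\rm stack}\subseteq\{0,1,\bar0,\bar1\}^*$ consist of the legal sequences of operations on an initially empty stack, where $b$ pushes the bit $b$ and $\bar b$ pops a bit that must equal $b$. This deterministic context-free language has linear recall with $u_b=b$ and $c=1$. It suffices to pop the bits of $\mathbf b$ until the first disagreement with $\mathbf b'$ has been popped.

One analog unit accepts $L_{\rm stack}$ by the encoding of Siegelmann and Sontag (1995). The empty stack is $y=0$, a push maps $y$ to $(y+2b+1)/4$, and a pop applies the inverse map, clipped to $\mathbb I$. Thresholds at $\frac18$ and $\frac58$ identify the top of the stack, and a binary unit records any illegal pop. The precision is constant.

For languages $L_j\subseteq\Sigma_j^*$ over disjoint alphabets, the *shuffle* $L_1\otimes\cdots\otimes L_k$ consists of the words whose projection to $\Sigma_j$ belongs to $L_j$ for every $j$. We write $L^{\otimes k}$ for the shuffle of $k$ disjoint copies of $L$.

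**Theorem 1.** *Let $L_1,\dots,L_k$ have linear recall, and let $\mathcal N$ be a network with $d<k$ analog units. There is a constant $\kappa$ such that the following holds for all $N,\tau\ge1$ for which $\mathcal N$ accepts $L_1\otimes\cdots\otimes L_k$ up to length $N$ with overhead $\tau$.*

*(a) If it does so with precision $p$, then*

$$\log(p+N+1)\;\ge\;N\cdot2^{-\kappa\tau^{2d+1}}. \tag{4}$$

*(b) If all smooth gates are polynomials, then (4) holds with $\delta(\tau N)$ in place of $p$, whatever the precision, and even if the analog states are unbounded.*

## 4. The Representation Theorem

We first replace a network by a device that reads a block of symbols at once and uses only polynomials.

A *block automaton* of dimension $d$, block length $m$, degree $\Delta\ge2$ and capacity $C$ has configurations $(q,y)\in Q\times\mathbb R^d$. Here $Q$ is a finite set of control states, some of which are accepting. The automaton has

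- at most $2^{Cm}$ *tests*, which are polynomials in $y$ of degree at most $\Delta$;
- at most $2^{Cm}$ *moves* $(q,w,q',P)$, where $1\le|w|\le m$ and $P:\mathbb R^d\to\mathbb R^d$ is a polynomial map of degree at most $\Delta$.

The input is cut into blocks of length $m$, of which the last may be shorter. On a block $w$ in configuration $(q,y)$, the automaton selects a move $(q,w,q',P)$ as a function of $q$, $w$ and the signs of the tests at $y$. It then enters $(q',P(y))$. It starts in a fixed configuration, and its last control state decides acceptance.

**Theorem 2.** *For every network $\mathcal N$ with $d$ analog units there is a constant $C_0$ with the following property. Suppose that $\mathcal N$ accepts $L$ up to length $N$ with overhead $\tau$ and precision $p$. Then, for every $m\ge1$, some block automaton of dimension $d$, block length $m$, capacity $C_0\tau$ and degree $\Delta\le C_0(p+\tau N)$ agrees with $L$ on all words of length at most $N$.*

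*If all smooth gates are polynomials, one can take $\Delta=\max(2,\delta(\tau N))$, without assumptions on precision or boundedness.*

**Proof.** The control states are the states of the binary units. Let the cell have $g$ gates, so that the circuit unrolled over one block has at most $g\tau m$ gates.

For polynomial gates, we take as tests the excitations under all patterns, for all control states and all blocks of length at most $\min(m,N)$. Their signs determine the true pattern gate by gate. This pattern determines the new control state and the polynomial map to be applied. There are $2^{O(\tau m)}$ tests and moves, and the simulation is exact.

In the general case, let $R\ge1$ bound the absolute values of all gates of the cell when the analog state is in $\mathbb I^d$. By compactness, there are $0<\rho\le1$ and $\Lambda\ge2$ such that each smooth gate extends holomorphically to the closed complex $\rho$-neighborhood of $[-R-1,R+1]^r$ and is $\Lambda$-Lipschitz there. We use the maximum norm throughout.

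Put $\rho'=\rho\Lambda^{-g\tau m}$, and divide $[-1,2]^d$ by a grid into $2^{O(\tau m)}$ cubes of side at most $\rho'/2$. In configuration $(q,y)$, the automaton processes a block as follows.

1. By linear tests, it finds a cube containing $y$, using a fixed default cube if $y\notin[-1,2]^d$. Let $z$ be the center of this cube.
2. It builds a pattern in topological order. At a ReLU or threshold gate, the pattern chosen so far makes the excitation an analytic function of $y$. Let $f$ be its Taylor polynomial of degree $\Delta$ at $z$. A ReLU gate is replaced by the identity iff $f(y)\ge0$. A threshold gate is replaced by $1$ iff $f(y)+2^{-p-1}\ge0$.
3. The complete pattern determines $q'$. The map $P$ consists of the Taylor polynomials of degree $\Delta$ at $z$ of the new analog states under this pattern.

A test of step 2 or a move is specified by a control state, a block, a cube, a pattern and possibly a gate. Hence the capacity is $O(\tau)$, independently of $\Delta$.

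We now estimate the Taylor error. Suppose that $y\in[-1,2]^d$ and that, under the chosen pattern, all gates up to a given one have values in $[-R-1,R+1]$ at $y$. Let $\varphi$ be the function computed by that gate. If $y'$ is complex and $\|y'-y\|\le\rho'$, then by induction the value of the $i$th gate changes by at most $\Lambda^i\|y'-y\|\le\rho$. Since $\|y-z\|\le\rho'/4$, the function $\zeta\mapsto\varphi(z+\zeta(y-z))$ is holomorphic and bounded by $R+2$ for $|\zeta|\le2$. By Cauchy's estimates, the Taylor error at $y$ is at most

$$\eta=(R+2)\,2^{-\Delta}.$$

We choose $\Delta=O(p+\tau N)$ so that

$$\eta\,\Lambda^{(g\tau+1)N}\le 2^{-p}/8. \tag{5}$$

Finally, we compare the gate values under the chosen patterns with the true gate values of $\mathcal N$, along an input of length at most $N$. We maintain a bound $\theta\ge\eta$ on all differences so far, starting with $\theta=\eta$. While $\theta\le2^{-p}/8$, the Taylor estimate applies, and we have the following.

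- A smooth gate has error at most $\Lambda\theta$.
- At a ReLU gate, the sign test can be wrong only if the excitation under the pattern has absolute value at most $\eta$. The error is thus at most $\theta+\eta\le\Lambda\theta$.
- At a threshold gate, $f(y)$ is within $2\theta\le2^{-p}/4$ of the true excitation, which is either nonnegative or at most $-2^{-p}$. So the chosen constant is correct.
- At the end of a block, the new analog state has error at most $\theta+\eta\le\Lambda\theta$.

There are at most $(g\tau+1)N$ such events. By (5), the bound $\theta\le2^{-p}/8$ persists to the end. Hence all binary states are reproduced correctly. □

## 5. Partitions of the Analog State Space

We call a subset of $\mathbb R^d$ *$E$-simple* if it is defined by a conjunction of at most $E$ conditions $f>0$ or $f=0$, with polynomials $f$ of degree at most $E$.

The first lemma is a standard consequence of cylindrical algebraic decomposition (Collins, 1975). We include the argument because we need the description of each piece to be independent of the number of polynomials.

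**Lemma 1.** *There is a constant $e=e(d)$ with the following property. For $s,D\ge2$ and any family of at most $s$ polynomials of degree at most $D$, the space $\mathbb R^d$ has a partition into at most $(sD)^e$ connected $D^e$-simple sets, on each of which every polynomial of the family has constant sign.*

**Proof.** We use the following projection theorem (Basu et al., 2006, Chapters 5 and 11). For $s$ polynomials of degree at most $D$ in $y_1,\dots,y_d$, there are $(sD)^{O(1)}$ polynomials of degree at most $2D^2$ in $y_1,\dots,y_{d-1}$ with this property. Over any connected semialgebraic set $U$ on which the latter have constant signs, the real roots in $y_d$ of those original polynomials that do not vanish identically form at most $sD$ disjoint continuous graphs. These graphs, and the bands into which they cut $U\times\mathbb R$, are connected, and the original polynomials have constant signs on each of them.

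We proceed by induction on $d$, the case $d=0$ being trivial. Add to the family all its derivatives with respect to $y_d$, apply the projection theorem, and partition $\mathbb R^{d-1}$ by the induction hypothesis. The graphs and bands over the resulting sets $U$ form a partition into $(sD)^{O(1)}$ pieces.

For each graph, choose a polynomial of the enlarged family that vanishes on it but not on the adjacent bands. By Thom's lemma, prescribing the signs of a univariate polynomial and of all its derivatives defines an interval, a point, or the empty set. Thus a graph is defined by the conditions for $U$ together with the signs of its chosen polynomial and of the $y_d$-derivatives of that polynomial. A band is defined in the same way from the chosen polynomials of the at most two graphs bounding it. This adds at most $2(D+1)$ conditions to those for $U$, so each piece is $D^{O(1)}$-simple. □

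The next lemma is the only place where we use that there are more languages than analog units. It says that, among $d+1$ partitions of $\mathbb R^d$, one is always nearly determined by the others.

**Lemma 2.** *There is a constant $e'=e'(d)$ with the following property. Let $E\ge2$, let $Z\subset\mathbb R^d$ be finite, and let $\mathcal Y_1,\dots,\mathcal Y_{d+1}$ be finite partitions of $\mathbb R^d$ into $E$-simple sets. Denote by $Y_j(y)$ the member of $\mathcal Y_j$ containing $y$. Then each $y\in Z$ can be assigned an index $J\in\{1,\dots,d+1\}$ and a positive integer $\nu\le E^{e'}$ so that $Y_J(y)$ is a function of $J$, $\nu$ and $(Y_i(y))_{i\ne J}$.*

**Proof.** Choose $\gamma>0$ smaller than every positive value that a defining polynomial takes on $Z$. In the definition of each set $Y$, replace $f>0$ by $f-\gamma\ge0$, and replace $f=0$ by the two conditions $\pm f\ge0$. Also add the quadratic inequality of a closed ball containing $Z$. This gives a compact subset of $Y$ that contains $Y\cap Z$ and is defined by at most $2E+1$ weak inequalities.

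Now add a small positive constant to the left-hand side of each inequality, separately for each occurrence, and call the resulting set $Y^*$. By compactness, the sets $Y^*$ coming from one partition remain pairwise disjoint if the constants are small enough. A polynomial image of $\mathbb R^d$ in $\mathbb R^{d+1}$ has measure zero. We can therefore choose the constants so that no $d+1$ of the new defining polynomials have a common zero.

For $y\in Z$, consider the nonempty closed set $W=\bigcap_jY_j(y)^*$. Choose a point of $W$ at which the set $\mathcal A$ of vanishing defining polynomials of $W$ is maximal under inclusion. Since $|\mathcal A|\le d$, some $Y_J(y)^*$ contributes no polynomial to $\mathcal A$.

Let $V$ be the connected component of the common zero set of $\mathcal A$ that contains the chosen point. By maximality, all the other defining polynomials of $W$ are positive at every point of $V\cap W$. Hence $V\cap W$ is both open and closed in $V$, and so $V\subseteq W$. It follows that $Y_J(y)$ is the unique $Y\in\mathcal Y_J$ with $V\subseteq Y^*$.

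Given $J$ and $(Y_i(y))_{i\ne J}$, there are at most $(d(2E+1)+1)^d$ possibilities for $\mathcal A$. A real algebraic set in $\mathbb R^d$ defined by polynomials of degree at most $E$ has at most $E(2E-1)^{d-1}$ connected components (Milnor, 1964). We let $\nu$ be the position of $(\mathcal A,V)$ in a fixed list of these possibilities. □

## 6. The Proof of the Direct Sum Theorem

We may assume that $k=d+1$, since each $L_j$ contains the empty word and the remaining alphabets need not be used. Let $c$ be a common constant in Definition 2, and let $\ell$ bound the lengths of the words $u_0,u_1$ of all the $L_j$. Put $C=C_0\tau$. We write $H$ for Shannon entropy and $I$ for mutual information.

We will feed random bits to the $k$ components and single out a segment $S_j$ of the bits of component $j$. By linear recall, $S_j$ can be recovered from a set $Y_j$ that contains the analog state at a suitable later time. Lemma 2 then implies that some $S_j$ can be recovered from the sets $Y_i$ with $i\ne j$. An entropy estimate shows that this is impossible.

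### 6.1. The Random Input

Let $K\ge2$ and $A\ge1$ be integers, to be fixed in Paragraph 6.5. Define

$$r_j=K^{k-j},\qquad B=2^AK^{2d},\qquad M=\left\lfloor\frac{N}{B(2\ell K^d+c)}\right\rfloor, \tag{6}$$

and assume for now that $M\ge1$.

The input consists of $B$ blocks. For $j=1,\dots,k$ in turn, each block contains $r_jM$ independent uniform bits, encoded by the words $u_0,u_1$ of $L_j$. All blocks have the same length $m$, where

$$M\le m\le2\ell K^dM. \tag{7}$$

We take the block automaton of Theorem 2 with this block length. For a constant $0<\epsilon\le1$ to be fixed later, we will derive a contradiction from the assumption

$$B\log\Delta\le\epsilon M. \tag{8}$$

Time is now measured in blocks. Let $y_t$ be the analog state of the automaton after $t$ blocks. Let $T_t$ be its $t$th move, and write $T_{(s,t]}=(T_{s+1},\dots,T_t)$. The move $T_t$ determines the bits of block $t$, the control state after this block, and the polynomial map applied. Moreover, $H(T_t)\le Cm$.

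### 6.2. A Time Scale With Small Overlap

**Lemma 3.** *There is $a\in\{0,\dots,A-1\}$ such that, for $h=2^aK^{2d}$, the average of $I(T_{(t-h,t]};T_{(t,\min(t+h,B)]})$ over the integers $t\in[h,B)$ is at most $8Cmh/A$.*

**Proof.** For $s<s'$, let $\mu(s,s')=I(T_s;T_{s'}\mid T_{(s,s'-1]})\ge0$. By the chain rule, $\sum_{s'}\mu(s,s')\le H(T_s)$. So the sum of all the $\mu(s,s')$ is at most $CmB$.

Again by the chain rule, the mutual information in the lemma is the sum of $\mu(s,s')$ over $t-h<s\le t<s'\le\min(t+h,B)$. A pair $(s,s')$ occurs for at most $s'-s$ values of $t$, and only if $s'-s<2h$. Denote by $\Phi(h)$ the sum of these mutual informations over $t$. Summing over the $A$ admissible values of $h$, which form a geometric progression with ratio $2$, we obtain

$$\sum_h\frac{\Phi(h)}h\;\le\;\sum_{s<s'}\mu(s,s')\sum_{h>(s'-s)/2}\frac{s'-s}h\;\le\;4CmB.$$

Thus $\Phi(h)\le4CmBh/A$ for some $h$. Since $h\le B/2$, there are at least $B/2$ values of $t$. □

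We fix this $a$ and put

$$h_j=2^aK^{2(j-1)},\qquad n_j=h_jr_jM.$$

Thus $n_j$ is the number of bits that component $j$ receives in $h_j$ blocks. The number $h_k$ is the $h$ of Lemma 3, and $h_1\mid h_2\mid\cdots\mid h_k\mid B$. From (6) and (7) we get

$$r_{j+1}=r_j/K,\qquad n_{j+1}=Kn_j, \tag{9}$$

$$m\le2\ell n_1,\qquad mh_k\le2\ell K^{2d}n_1,\qquad M\le n_j\le BM/2. \tag{10}$$

By (9), the later components are slower, but the segments that we consider in them are longer.

### 6.3. The Partitions

Consider the continuations $v\in\Sigma_j^*$ of length at most $2cn_j$, read from a block boundary. Each takes at most $b_j=\lceil2cn_j/m\rceil\le cB$ moves.

Let $\mathcal P_j$ consist of all compositions of a test with fewer than $b_j$ maps taken from moves. The control state and the signs of $\mathcal P_j$ at the analog state determine, move by move, the computation on every such $v$. The polynomials in $\mathcal P_j$ have degree at most $\Delta^{cB}$, and by (10),

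$$\log|\mathcal P_j|\le Cmb_j+1\le C(2c+2\ell)n_j+1.$$

Let $\mathcal Y_j$ be the partition that Lemma 1 provides for $\mathcal P_j$. Its members are $\Delta^{ecB}$-simple. Since $B\log\Delta\le M\le n_j$ by (8), we have

$$\log|\mathcal Y_j|\le C_1\tau n_j, \tag{11}$$

where $C_1\ge1$ depends only on $\mathcal N$ and the languages. In particular, it does not depend on $K$ or $A$.

For an integer $t\in[h_k,B)$, let $t_j$ be the least multiple of $h_j$ greater than $t$. Then $t<t_1\le\cdots\le t_k\le B$ and $t_j-t\le h_j$. We define the following random variables, all of which depend on $t$:

- $S_j$ is the string of $n_j$ bits of component $j$ in blocks $t-h_j+1,\dots,t$;
- $Y_j$ is the member of $\mathcal Y_j$ that contains $y_{t_j}$;
- $F=T_{(t,t_k]}$.

**Lemma 4.** *For every $t$ and $j$, the string $S_j$ is a function of $F$ and $Y_j$.*

**Proof.** Take two outcomes of the random input with the same values of $F$ and $Y_j$, and let $w,w'$ be their first $t_j$ blocks. After reading $w$ and $w'$, the automaton has the same control state and the same signs of $\mathcal P_j$. It therefore gives the same answer on $wv$ and $w'v$ for every $v\in\Sigma_j^*$ with $|v|\le2cn_j$. These answers are correct, because the words have length at most $Bm+cBM\le N$.

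By condition 1 of Definition 2, the projections of these words to the other alphabets belong to their respective languages. So the answers express membership of the $j$th projections in $L_j$. By condition 2, the last $2n_j$ bits of component $j$ agree in $w$ and $w'$. These bits include $S_j$, since $t_j-t\le h_j$. □

We write $Y_{\ne j}=(Y_i)_{i\ne j}$ and $Y_{>j}=(Y_i)_{i>j}$. It remains to estimate, from both sides, the quantity

$$G(t)=\sum_{j=1}^k\frac{I(S_j;F,Y_{\ne j})}{n_j}.$$

### 6.4. The Lower Estimate

Fix $t$ and a value of $F$. Then $y_{t_j}=P_j(y_t)$, where $P_j$ is a polynomial map of degree at most $\Delta^B$ that is determined by this value. The nonempty preimages under $P_j$ of the members of $\mathcal Y_j$ partition $\mathbb R^d$ into $E$-simple sets, where $E=\Delta^{(ec+1)B}$. We apply Lemma 2 to these $d+1$ partitions and to the finite set of possible values of $y_t$.

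Doing so for every value of $F$ defines random variables $J$ and $\nu$. By (8), they satisfy

$$H(J,\nu)\le\log k+e'\log E\le C_2\,\epsilon M,$$

where $C_2\ge1$ depends only on $d$ and $c$. On the event $J=j$, the tuple $(F,J,\nu,Y_{\ne j})$ determines $Y_j$. By Lemma 4, it then determines $S_j$. Therefore

$$H(S_j\mid F,Y_{\ne j})\le H(J,\nu)+\Pr[J\ne j]\,n_j .$$

Since $H(S_j)=n_j\ge M$, the $j$th term of $G(t)$ is at least $\Pr[J=j]-C_2\epsilon$. We fix $\epsilon=1/(4kC_2)$ and obtain

$$G(t)\ge\tfrac34\qquad\text{for every }t\in[h_k,B). \tag{12}$$

### 6.5. The Upper Estimate

The chain rule, applied in the order $F,Y_k,\dots,Y_{j+1},Y_{j-1},\dots,Y_1$, gives

$$I(S_j;F,Y_{\ne j})\le I(S_j;F)+\sum_{i>j}I(S_j;Y_i\mid F,Y_{>i})+\sum_{i<j}H(Y_i). \tag{13}$$

We bound the average of each term over $t\in[h_k,B)$.

*The first term.* The string $S_j$ is a function of $T_{(t-h_k,t]}$, and $t_k\le\min(t+h_k,B)$. By Lemma 3 and (10), the average of $I(S_j;F)$ is at most

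$$8Cmh_k/A\le16\,\ell\,CK^{2d}n_j/A.$$

*The terms with $i<j$.* By (9) and (11), we have $H(Y_i)\le C_1\tau n_i\le C_1\tau n_j/K$.

*The terms with $i>j$.* Split $[h_k,B)$ into intervals of length $h_i$. While $t$ ranges over one such interval, the times $t_i,\dots,t_k$ do not change, and neither do the random variables $Y_i,\dots,Y_k$. For $0\le s\le t_k$, put

$$\psi(s)=H(Y_i\mid T_{(s,t_k]},Y_{>i}).$$

This function is nondecreasing, and its values lie in $[0,C_1\tau n_i]$ by (11). Since $S_j$ is a function of $T_{(t-h_j,t]}$, we have

$$I(S_j;Y_i\mid F,Y_{>i})\le\psi(t)-\psi(t-h_j).$$

When the right-hand side is summed over the interval, each increment $\psi(s)-\psi(s-1)$ is counted at most $h_j$ times. So the average is at most

$$C_1\tau n_i\,\frac{h_j}{h_i}=C_1\tau n_j\,\frac{r_i}{r_j}\le\frac{C_1\tau n_j}K .$$

Substituting the three bounds into (13) shows that the average of $G(t)$ is at most

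$$\frac{16k\ell CK^{2d}}A+\frac{k^2C_1\tau}K. \tag{14}$$

We now fix

$$K=\lceil4k^2C_1\tau\rceil=O(\tau),\qquad A=\lceil64k\ell CK^{2d}\rceil=O(\tau^{2d+1}).$$

Then (14) is at most $\frac12$, which contradicts (12).

Thus either $M=0$ or (8) fails. In both cases $M+1\le(B/\epsilon+1)\log\Delta$, and (6) gives

$$N<(M+1)\,B\,(2\ell K^d+c)\le2^{O(\tau^{2d+1})}\log\Delta .$$

The two bounds on $\Delta$ in Theorem 2 yield parts (a) and (b) of Theorem 1. □

## 7. The Hierarchy of Subrecursive Networks

Let $\mathcal G$ be any set of smooth gates that contains the affine functions with rational coefficients. We denote by $\mathrm{NN}_d(\mathcal G)$ the class of languages accepted online, with precision $2^{o(N)}$, by networks with $d$ analog units whose smooth gates belong to $\mathcal G$. Let $\mathcal G_{\mathbb Q}$ consist of the rational affine functions only, and let $\mathcal G_{\rm an}$ consist of all real-analytic functions.

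**Theorem 3.** *For every $k\ge2$, both $L_{\rm cut}^{\otimes k}$ and $L_{\rm stack}^{\otimes k}$ belong to*

$$\mathrm{NN}_k(\mathcal G_{\mathbb Q})\setminus\mathrm{NN}_{k-1}(\mathcal G_{\rm an}).$$

*Consequently, for every $\mathcal G$,*

$$\mathrm{NN}_1(\mathcal G)\subsetneq\mathrm{NN}_2(\mathcal G)\subsetneq\mathrm{NN}_3(\mathcal G)\subsetneq\cdots.$$

**Proof.** We run $k$ copies of the network from Example 1 or Example 2, and update a copy only on the symbols of its own alphabet. A bit $b$ selects between a new value $y'\in\mathbb I$ and an old value $y\in\mathbb I$ through

$$\max(0,y'+b-1)+\max(0,y-b).$$

One threshold gate computes the conjunction of the $k$ answers. The overhead is $1$, and the precision is $O(N)$ for $L_{\rm cut}^{\otimes k}$ and constant for $L_{\rm stack}^{\otimes k}$.

Both component languages have linear recall. By Theorem 1(a), a network with $k-1$ analog units and constant overhead needs precision $2^{\Omega(N)}$ to accept either shuffle. □

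Thus one additional piecewise linear unit with rational weights cannot be replaced by any supply of analytic gates, real weights and binary units.

The language $L_{\rm stack}^{\otimes k}$ is an intersection of $k$ deterministic context-free languages. This relates the levels of Theorem 3 to the intersection hierarchy of Liu and Weiner (1973). For $L_{\rm cut}^{\otimes k}$, the selection can also be done by multiplication. The acceptor is then a diagonal linear recurrence, namely $k$ gated copies of (3), followed by a sign readout.

The remaining consequences follow directly from (4) and the remarks in Section 2.

**Corollary 1.** *Let $L$ be a shuffle of $k$ languages with linear recall.*

1. *A GRU that accepts $L$ online with output margin $\exp(-2^{o(N)})$ has at least $k$ hidden units. An LSTM with this property has at least $k/2$. Both bounds hold for any feedforward readout built from smooth and ReLU gates.*
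2. *A network with polynomial smooth gates and $\delta(n)=2^{o(n)}$ that accepts $L$ online has at least $k$ analog units, whatever its real weights and precision. This covers all piecewise linear networks.*
3. *If a network with $d<k$ analog units accepts $L$ up to each length $N$ with overhead $\tau(N)$ and precision $2^{O(N^\alpha)}$, where $\alpha<1$, then $\tau(N)=\Omega\big((\log N)^{1/(2d+1)}\big)$.*

## 8. Conclusion

We have shown that, in online computation, each independent component with linear recall occupies an analog unit of its own. Smooth nonlinearities, gating, depth and real weights do not allow these components to share a smaller number of units at subexponential precision. The number of analog units is therefore a complexity measure for subrecursive NNs that yields a proper hierarchy for every choice of analytic gates. Its levels are separated by shuffles of a cut language.

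Two questions remain open. The first is whether the assumption on precision can be removed altogether. For polynomial gates with rational coefficients and a rational initial state, the bit length of the state grows by at most a constant factor per step. Such an online network always has precision $2^{O(N)}$, so Theorem 1 leaves only the largest possible order of growth, $2^{\Theta(N)}$, undecided. The second question is the true time overhead caused by a missing unit. Some dependence on time is unavoidable, because three analog units are Turing complete, but we do not know whether the exponent $1/(2d+1)$ in Corollary 1 is optimal.
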